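# Semidefinite bounds for stochastic second-order-cone complementarity problems: an unbounded gap for expected residual minimization on nonpolyhedral cones

Claude

*Autonomous unpublished manuscript*

**Abstract** For an affine stochastic second-order-cone complementarity problem, the optimal value of the expected residual minimization (ERM) formulation of Lin, Luo, Zhang and Zhang is a concave function of the first two moments of the data. We ask whether one semidefinite program, of arbitrary size and with the moments as affine parameters, can compute or approximate this function. If all cone blocks have dimension at most two, this can be done exactly for the natural residual function and within a factor of 34 for the Fischer–Burmeister function. Our main result is that, if some block has dimension three or more, no such program approximates the value within any constant factor, for either function. This holds already for a single three-dimensional cone and two scenarios with nonmonotone data. We also show that, for general affine data in total dimension at least five, no such program is exact for the Fischer–Burmeister function, even on the orthant.

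**Keywords** SSOCCP · ERM formulation · semidefinite relaxation · spectrahedral shadow · approximation ratio

## 1 Introduction

Let $\mathcal K^\nu:=\{(s_1,s_2)\in\mathbb R\times\mathbb R^{\nu-1}\mid \|s_2\|\le s_1\}$ be the second-order cone (SOC), let $\mathcal K:=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}\subset\mathbb R^n$, and put
$$\mathcal C:=\{(x,y)\in\mathcal K\times\mathcal K\mid x^Ty=0\}.$$
The affine stochastic SOC complementarity problem (SSOCCP) asks for a pair with
$$(x,y)\in\mathcal C,\qquad F(x,y,\xi):=B(\xi)y-M(\xi)x-q(\xi)=0\quad\text{almost surely},\tag{1}$$
where $B(\xi),M(\xi)\in\mathbb R^{n\times n}$ and $q(\xi)\in\mathbb R^n$ are square integrable. We say that (1) is in *standard form* if $B(\xi)\equiv I$.

Since (1) is usually inconsistent, Lin, Luo, Zhang and Zhang [16], following Chen and Fukushima [7], replace it by the expected residual minimization (ERM) problem
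$$v_\phi(Q):=\inf_{(x,y)}\ Q(x,y)+\|\Phi(x,y)\|^2,\qquad Q(x,y):=\mathbb E_\xi\big[\|F(x,y,\xi)\|^2\big].\tag{2}$$
Here $\Phi$ applies to each block either the natural residual function or the Fischer–Burmeister function [10],
$$\phi_{\rm NR}(s,t):=s-[s-t]_+,\qquad \phi_{\rm FB}(s,t):=s+t-(s^2+t^2)^{1/2}.$$
The symbol $[\cdot]_+$ is the projection onto the cone, and powers refer to the Jordan product $s\circ t=(s^Tt,\ s_1t_2+t_1s_2)$. We write $v_{\rm NR}$ and $v_{\rm FB}$ for the two optimal values.

We need two facts about these functions. Moreau's decomposition gives
$$p=\Phi_{\rm NR}(x,y)\iff (x-p,\,y-p)\in\mathcal C.\tag{3}$$
Moreover, by Tseng [18] in the scalar case and Bi, Pan and Chen [3] in general,
$$(2-\sqrt2)\|\Phi_{\rm NR}(x,y)\|\le\|\Phi_{\rm FB}(x,y)\|\le(2+\sqrt2)\|\Phi_{\rm NR}(x,y)\|.\tag{4}$$

Problem (2) is nonconvex, so a lower bound on $v_\phi(Q)$ is needed to judge a computed point. A feature of the model in [16] suggests a way to obtain one. Since the complementarity term is deterministic, the distribution enters only through the finitely many coefficients of $Q$, and $v_\phi$ is a concave function of them. This leads to the following question.

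*For a fixed cone $\mathcal K$, is there one semidefinite program, with the coefficients of $Q$ as affine parameters, that returns the optimal expected residual for every distribution, or at least a fixed fraction of it?*

We put no limit on the size of the program, so computational hardness does not decide the question. The answer is summarized below.

| Cone | $\phi_{\rm NR}$ | $\phi_{\rm FB}$ |
|---|---|---|
| all $n_i\le2$ | exact (Theorem 1) | factor 34 (Theorem 1); not exact for general affine data if $n\ge5$ (Theorem 3) |
| some $n_i\ge3$ | no constant factor (Theorem 2) | no constant factor (Theorem 2) |

Theorem 2 is the main result. It holds for problems in standard form, which is the model of [16, Remark 1]. The condition $n_i\le2$ appears in [16, Theorem 5] as a hypothesis for the existence of minimizers. For our question it turns out to be necessary and sufficient.

Bai, Mitchell and Pang [1] reformulate quadratic programs with conic complementarity constraints as completely positive programs. Ding [8] constructs a semidefinite relaxation for the projection onto the semidefinite complementarity set. The closest negative results are those of Scheiderer [17], who showed that convex semialgebraic sets need not have semidefinite representations, and of Fawzi [9] and Bodirsky, Kummer and Thom [5], who treated separable states and copositive matrices. These results exclude *exact* representations. The lower bounds for *approximate* relaxations in [13, 15] concern their size as the dimension grows. Theorem 2 excludes every approximation factor and every size with six variables, and we know of no earlier result of this kind for complementarity problems.

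The reduction to sums of squares and the use of scaling limits come from [5, 9, 12, 17]. The new ingredients are a family of SSOCCPs with three nearly coincident complementary rays, and a quantitative estimate for sums of squares along these rays.

Section 2 defines semidefinite bounds and proves Theorems 1 and 2. Section 3 compares the two complementarity functions, and Section 4 draws consequences for related models and for standard relaxations.

Throughout, a *spectrahedral shadow* is an affine image of the solution set of a linear matrix inequality (LMI). For a linear space $U$ of functions, $\mathrm{SOS}(U)$ is the cone of finite sums of squares of members of $U$. Standard facts on semialgebraic functions can be found in [4].

## 2 Semidefinite bounds for the ERM formulation

Let $\mathcal Q$ be the set of nonnegative polynomials of degree at most two in $(x,y)$. Every member is a sum of squares of affine functions, so $\mathcal Q$ is exactly the set of functions $Q$ that occur in (2). Problems in standard form give the subset $\mathcal Q_0$ of functions
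$$\|y-\bar Mx-\bar q\|^2+Q'(x),\qquad Q'\ge0.$$
Write $Q=\hat w^T\Sigma\hat w$ with $\hat w=(x,y,1)$ and $\Sigma$ symmetric. Then $\mathcal Q$ is described by $\Sigma\succeq O$, and $\mathcal Q_0$ by $\Sigma\succeq O$ together with $\Sigma_{yy}=I$.

**Definition 1** A function $\beta:\mathcal Q\to[-\infty,+\infty]$ is *semidefinite* if
$$\beta(Q)=\sup_{\gamma,\zeta}\{\gamma\mid L(Q,\gamma,\zeta)\succeq O\}\tag{5}$$
for an affine map $L$ into the symmetric matrices of some order, where $\zeta$ is a finite vector of auxiliary variables. It is a *semidefinite bound of ratio $c>0$* for a function $v$ on a subset of $\mathcal Q$ if $cv\le\beta\le v$ on that subset. It is *exact* if $c=1$.

This definition includes the usual primal relaxations
$$\beta(Q)=\inf\{\operatorname{tr}(\Sigma X)+\vartheta\mid (X,\vartheta)\in S\},\tag{6}$$
where $S$ is a spectrahedral shadow containing all points $(\hat w\hat w^T,\|\Phi(x,y)\|^2)$. Indeed, the affine functions that are nonnegative on a spectrahedral shadow again form a spectrahedral shadow [11]. The minimum of finitely many semidefinite functions is also semidefinite: impose $\gamma\le\gamma_j$ and $L_j(Q,\gamma_j,\zeta_j)\succeq O$ for every $j$.

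### 2.1 The case of polyhedral cones

Suppose that all $n_i\le2$. Use the orthonormal coordinates $(s_1\pm s_2)/\sqrt2$ in each two-dimensional block. Then $\mathcal K$ becomes $\mathbb R^n_+$, and both complementarity functions act componentwise. The next result combines the piecewise quadratic structure observed in [7, 16] with a standard disjunctive argument [2].

**Theorem 1** *Suppose that all $n_i\le2$. Then, on $\mathcal Q$, the function $v_{\rm NR}$ has an exact semidefinite bound and $v_{\rm FB}$ has a semidefinite bound of ratio $17-12\sqrt2>1/34$.*

*Proof* By (3), the graph of $\Phi_{\rm NR}$ is a union of $2^n$ polyhedral cones $\{z=(x,y,p)\mid G_jz\ge0\}$. Hence $\gamma\le v_{\rm NR}(Q)$ if and only if $Q(x,y)+\|p\|^2\ge\gamma$ on each of them. By duality for convex quadratic programs, this means that there are vectors $\zeta_j\ge0$ with
$$Q(x,y)+\|p\|^2-\gamma-\zeta_j^TG_jz\ge0\qquad\text{for all }z\in\mathbb R^{3n}\text{ and all }j.$$
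Each of these conditions is an LMI in $(Q,\gamma,\zeta_j)$, which proves the first claim.

Since $Q\ge0$, (4) gives $(2-\sqrt2)^2v_{\rm NR}\le v_{\rm FB}\le(2+\sqrt2)^2v_{\rm NR}$. The second claim follows with $\beta=(2-\sqrt2)^2v_{\rm NR}$. ∎

### 2.2 Sums of squares and their scaling limits

Our negative results use two lemmas. The first is known; see [12], [17] and [9, Theorem 7]. We include a proof of the form needed here.

**Lemma 1** *Let $\mathcal P$ be a spectrahedral shadow in a finite-dimensional space of semialgebraic functions on a semialgebraic set $D$. If all members of $\mathcal P$ are nonnegative on $D$, then $\mathcal P\subseteq\mathrm{SOS}(U)$ for some finite-dimensional space $U\ni1$ of semialgebraic functions on $D$.*

*Proof* We may assume that $\mathcal P=\{f_\omega\mid L(\omega)\succeq O\}$ is nonempty, with $f_\omega$ and $L(\omega)$ affine in $\omega$. Restrict $\omega$ to the affine hull of the feasible set, and compress $L$ to its range at a relative interior point. The LMI is then strictly feasible. By semidefinite duality, for each $w\in D$ there are $Z(w)\succeq O$ and $z(w)\ge0$ such that
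$$f_\omega(w)=\operatorname{tr}\big(L(\omega)Z(w)\big)+z(w)\qquad\text{for all }\omega.$$
Choose the pair of least norm, which depends semialgebraically on $w$. For feasible $\omega$ we obtain, with the Frobenius norm,
$$f_\omega(w)=\|L(\omega)^{1/2}Z(w)^{1/2}\|_{\mathcal F}^2+z(w).$$
So we may let $U$ be spanned by $1$, $\sqrt z$ and the entries of $Z^{1/2}$. ∎

The second lemma is a variant of the scaling arguments in [5, 9, 17]. It scales one variable and keeps the others as parameters.

**Lemma 2** *Let $T$ be a semialgebraic set and $U$ a finite-dimensional space of semialgebraic functions on $(0,\infty)\times T$. There are a finite set $\Lambda\subset\mathbb Q$ and a finite-dimensional space $W$ of semialgebraic functions on $T$ with the following property. If $\sigma_j\downarrow0$, $f_j\in\mathrm{SOS}(U)$, and $f_j(\sigma_j\rho,t)$ converges pointwise to a finite limit $f(\rho,t)$, then*
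$$f(\rho,t)=\Big\|\sum_{\alpha\in\Lambda}\rho^\alpha g_\alpha(t)\Big\|^2\tag{7}$$
*for some vector functions $g_\alpha$ with components in $W$. The space $W$ is spanned by coefficients of the Puiseux expansions at $\rho=0$ of members of $U$.*

*Proof* For $u\in U$ and $t\in T$, the semialgebraic function $u(\cdot,t)$ has a convergent Puiseux expansion
$$u(\rho,t)=\sum_\alpha u_\alpha(t)\rho^\alpha$$
for small $\rho>0$. Its graph lies in a plane algebraic curve whose degree is bounded independently of $t$. Applying this to a basis of $U$, we see that all exponents belong to one set $\{k/d\mid k\in\mathbb Z,\ k\ge-k_0\}$. The coefficients $u_\alpha$ depend linearly on $u$. They are obtained successively as limits, so they are semialgebraic functions of $t$.

Let $U'$ be the subspace on which all coefficients vanish identically. By Gaussian elimination in increasing order of the exponents, a complement of $U'$ has a basis $u^1,\dots,u^r$ whose first terms that are not identically zero, say $\rho^{\alpha_i}h_i(t)$, are linearly independent functions. Let $\Lambda$ consist of the $\alpha_i$, and let $W$ be spanned by the $h_i$. Pointwise,
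$$e_j(\rho,t):=\big(\sigma_j^{-\alpha_i}u^i(\sigma_j\rho,t)\big)_{i=1}^r\ \longrightarrow\ e(\rho,t):=\big(\rho^{\alpha_i}h_i(t)\big)_{i=1}^r.$$

For fixed $(\rho,t)$, all members of the finite-dimensional space $U'$ vanish at $(\sigma_j\rho,t)$ once $j$ is large. Thus there are matrices $G_j\succeq O$ such that, at each point, $f_j(\sigma_j\rho,t)=e_j^TG_je_j$ for all large $j$.

If $\{G_j\}$ were unbounded, a limit point $G\ne O$ of $G_j/\|G_j\|_{\mathcal F}$ along a divergent subsequence would satisfy $G^{1/2}e\equiv0$. This contradicts linear independence. Hence $\{G_j\}$ has a limit point $G$, and $f=\|G^{1/2}e\|^2$. ∎

The argument of the last paragraph, applied to a fixed basis, also shows that $\mathrm{SOS}(U)$ is closed under pointwise limits whenever $U$ is finite-dimensional.

### 2.3 The case of nonpolyhedral cones

Suppose that some block has dimension at least three. We may assume that it is the first one. Let $x_1,x_2,x_3$ and $y_1,y_2,y_3$ be the first three scalar entries of $x$ and $y$, and put
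$$a(x)=(a_0,a_1,a_2):=\tfrac12(x_1+x_2,\ x_3,\ x_1-x_2),\qquad b(y):=\tfrac12(y_1-y_2,\ -y_3,\ y_1+y_2).$$
Consider the curve
$$x(t):=(1+t^2,\ 1-t^2,\ 2t,\ 0,\dots,0),\qquad y(t):=t\,(1+t^2,\ t^2-1,\ -2t,\ 0,\dots,0).$$
Then $a(x(t))=(1,t,t^2)$ and $b(y(t))=(t,t^2,t^3)$. Moreover, $(\rho x(t),\rho y(t))\in\mathcal C$ for all $\rho,t>0$.

Our instances depend on parameters $\tau\in[1,2]$, $\varepsilon\in(0,1]$ and $\sigma>0$. Define
$$\pi(t):=(t-\tau)\big((t-\tau)^2-\varepsilon^2\big),\qquad \lambda(t):=\varepsilon\big(\varepsilon^2-(t-\tau)^2\big),$$
and write $\pi(t)=t^3-\kappa^T(1,t,t^2)$ with $\kappa\in\mathbb R^3$. With $a=a(x)$, let
$$\bar Mx:=(\kappa^Ta+a_1,\ \kappa^Ta-a_1,\ -2a_2,\ 0,\dots,0),\qquad \ell(x):=\varepsilon\big((\varepsilon^2-\tau^2)a_0+2\tau a_1-a_2\big).$$
Then $b(\bar Mx)=(a_1,a_2,\kappa^Ta)$, and
$$y(t)-\bar Mx(t)=\pi(t)\,(1,1,0,\dots,0),\qquad \ell(x(t))=\lambda(t).\tag{8}$$
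The coefficients of $\bar M$ and $\ell$ are bounded uniformly in $\tau$ and $\varepsilon$.

Let $\xi$ be any scalar random variable with mean $0$ and variance $1$, for example $\xi=\pm1$ with equal probabilities. With $e_1$ the first unit vector, take the standard form data
$$M(\xi)x:=\bar Mx+\xi\,\ell(x)e_1,\qquad q(\xi):=\xi\sigma e_1.$$
They give
$$Q_{\tau,\varepsilon,\sigma}(x,y)=\|y-\bar Mx\|^2+(\sigma+\ell(x))^2.\tag{9}$$

The first term of (9) vanishes on the three complementary rays with $t=\tau$ and $t=\tau\pm\varepsilon$. The second is at least $\sigma^2$ on these rays. We first show that the ERM value remains of order $\sigma^2$ as the rays merge.

**Lemma 3** *There is a constant $c_0>0$ such that $v_{\rm NR}(Q_{\tau,\varepsilon,\sigma})\ge c_0\sigma^2$ and $v_{\rm FB}(Q_{\tau,\varepsilon,\sigma})\ge c_0\sigma^2$ for all $\tau\in[1,2]$, $\varepsilon\in(0,1]$ and $\sigma>0$.*

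*Proof* We claim that, for an absolute constant $C_1$,
$$-\ell(x)\le C_1\|y-\bar Mx\|\qquad\text{for all }(x,y)\in\mathcal C.\tag{10}$$
We may assume $\ell(x)<0$, so that $x_1>0$. The Jordan product of the first blocks of $x$ and $y$ is zero. Hence $y_j=-(y_1/x_1)x_j$ for $j=2,3$, and
$$b(y)=(\tau+s)\,a(x),\qquad s:=y_1/x_1-\tau.$$

Let $R(z_0,z_1,z_2):=(z_0,\ z_1-\tau z_0,\ z_2-2\tau z_1+\tau^2z_0)$ and $A=(A_0,A_1,A_2):=Ra(x)$. Then
$$A_0\ge0,\qquad A_0A_2-A_1^2=\tfrac14(x_1^2-x_2^2-x_3^2)\ge0,\qquad -\ell(x)=\varepsilon(A_2-\varepsilon^2A_0).$$
We also have $Rb(\bar Mx)=\tau A+(A_1,A_2,\varepsilon^2A_1)$. Indeed, both sides are linear in $a$, and they agree for $a=(1,t,t^2)$ because $(t-\tau)^3-\pi(t)=\varepsilon^2(t-\tau)$. Therefore
$$r=(r_0,r_1,r_2):=Rb(y-\bar Mx)=(sA_0-A_1,\ sA_1-A_2,\ sA_2-\varepsilon^2A_1).$$
We consider two cases.

(I) Suppose that $|s|\ge\varepsilon/2$. Since $r_2-\varepsilon^2r_0=s(A_2-\varepsilon^2A_0)$, we get $-\ell(x)\le2|r_2-\varepsilon^2r_0|\le3\|r\|$.

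(II) Suppose that $|s|<\varepsilon/2$. From $A_2>\varepsilon^2A_0\ge0$ and $A_1^2\le A_0A_2$ we get $|A_1|\le A_2/\varepsilon$. Hence $|r_1|\ge A_2/2$, and $-\ell(x)\le\varepsilon A_2\le2\|r\|$.

As $R$ is uniformly bounded, (10) follows.

Now let $(x,y)$ be arbitrary and $p:=\Phi_{\rm NR}(x,y)$. By (3), we may apply (10) to $(x-p,y-p)$. With another absolute constant $C_2$, this gives
$$\sigma=(\sigma+\ell(x))-\ell(x)\le|\sigma+\ell(x)|+C_1\|y-\bar Mx\|+C_2\|p\|.$$
The Cauchy–Schwarz inequality proves the claim for $v_{\rm NR}$, and (4) proves it for $v_{\rm FB}$. ∎

The next lemma is the key estimate. It shows that sums of squares from a fixed space can certify only a bound of order $\varepsilon\sigma^2$.

**Lemma 4** *Let $U$ be a finite-dimensional space of semialgebraic functions on $(0,\infty)\times[1,2]$. There are $\tau\in[1,2]$, $\varepsilon_0\in(0,1]$ and $C_3>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$, $\gamma>0$, and*
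$$Q_{\tau,\varepsilon,\sigma}\big(\rho x(t),\rho y(t)\big)-\gamma\sigma^2\ \in\ \mathrm{SOS}(U)\tag{11}$$
*for arbitrarily small $\sigma>0$, then $\gamma\le C_3\varepsilon$.*

*Proof* Take $\Lambda$ and $W$ from Lemma 2, and enlarge $\Lambda$ to contain $0$ and $1$. A semialgebraic function of one variable is $C^2$ outside a finite set. So there is a compact interval $J\subset[1,2]$ of positive length on which all members of $W$ are $C^2$. Let $\tau$ be its midpoint and $\varepsilon_0$ half its length.

Divide the function in (11) by $\sigma^2$ and replace $\rho$ by $\sigma\rho$. By (8) and (9), the result does not depend on $\sigma$. Lemma 2 therefore gives
$$(1+\rho\lambda(t))^2+2\rho^2\pi(t)^2-\gamma=\Big\|\sum_{\alpha\in\Lambda}\rho^\alpha g_\alpha(t)\Big\|^2\qquad(\rho>0,\ t\in J).\tag{12}$$
The vectors $g_\alpha$ depend on $\varepsilon$ and $\gamma$, but their components lie in the fixed space $W$. Put $g_\alpha:=0$ for $\alpha\notin\Lambda$. We proceed in three steps.

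(I) *The second derivatives of the $g_\alpha$ are uniformly bounded.* Consider the functions $h=\sum_{\alpha\in\Lambda}\rho^\alpha h_\alpha(t)$ on $[1,2]\times J$, where $h_\alpha\in W$. They form a finite-dimensional space. Since distinct powers of $\rho$ are linearly independent, $h$ determines each $h_\alpha$ on $J$. Hence there is $K>0$, depending only on $\Lambda$, $W$ and $J$, with
$$\max_{t\in J}|h_\alpha''(t)|^2\le K\int_J\!\int_1^2h^2\,d\rho\,dt\qquad(\alpha\in\Lambda).$$
On $[1,2]\times J$ we have $|\lambda|,|\pi|\le1$, so the left side of (12) is at most $17$. Summing the last inequality over the components gives
$$\|g_\alpha''(t)\|^2\le17K\qquad(t\in J).\tag{13}$$

(II) *The outer rays.* For $t=\tau\pm\varepsilon$, the left side of (12) equals $1-\gamma$ for all $\rho>0$. A finite sum of real powers of $\rho$ that is bounded on $(0,\infty)$ is constant. Thus $g_\alpha(\tau\pm\varepsilon)=0$ for every $\alpha\ne0$, and (13) yields
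$$\|g_\alpha(\tau)\|=\tfrac12\|g_\alpha(\tau+\varepsilon)-2g_\alpha(\tau)+g_\alpha(\tau-\varepsilon)\|\le\tfrac12\sqrt{17K}\,\varepsilon^2\qquad(\alpha\ne0).\tag{14}$$

(III) *The middle ray.* For $t=\tau$, (12) reads
$$1-\gamma+2\varepsilon^3\rho+\varepsilon^6\rho^2=\Big\|\sum_\alpha\rho^\alpha g_\alpha(\tau)\Big\|^2.$$
Letting $\rho\to0$ and $\rho\to\infty$, we find that $g_\alpha(\tau)=0$ for $\alpha\notin[0,1]$, and that
$$\|g_0(\tau)\|^2=1-\gamma,\qquad\|g_1(\tau)\|=\varepsilon^3.$$
Comparing the coefficients of $\rho$ and using (14), we obtain
$$2\varepsilon^3=2g_0(\tau)^Tg_1(\tau)+\sum_{0<\alpha<1}g_\alpha(\tau)^Tg_{1-\alpha}(\tau)\le2\sqrt{1-\gamma}\,\varepsilon^3+\tfrac{17}4K|\Lambda|\,\varepsilon^4.$$
Therefore $\gamma\le2(1-\sqrt{1-\gamma})\le\frac{17}4K|\Lambda|\,\varepsilon$. ∎

We can now prove the main result. Its hypothesis is weaker than $\beta\le v_\phi$, because $\Phi$ vanishes on $\mathcal C$.

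**Theorem 2** *Suppose that some $n_i\ge3$, and let $\phi$ be $\phi_{\rm NR}$ or $\phi_{\rm FB}$. Let $\beta$ be a semidefinite function with $\beta(Q)\le\inf_{\mathcal C}Q$ for all $Q\in\mathcal Q_0$. Then there are $\tau\in[1,2]$, $\varepsilon_0\in(0,1]$ and $C>0$ such that, for each $\varepsilon\in(0,\varepsilon_0]$ and all sufficiently small $\sigma>0$,*
$$\beta(Q_{\tau,\varepsilon,\sigma})\le C\varepsilon\,v_\phi(Q_{\tau,\varepsilon,\sigma})\qquad\text{and}\qquad v_\phi(Q_{\tau,\varepsilon,\sigma})>0.$$
*In particular, $v_\phi$ has no semidefinite bound of any positive ratio on $\mathcal Q_0$ or on $\mathcal Q$.*

*Proof* Write $\beta$ as in (5). Let $\mathcal P$ consist of the functions
$$(\rho,t)\mapsto Q(\rho x(t),\rho y(t))-\gamma\qquad\text{on }(0,\infty)\times[1,2],$$
where $Q\in\mathcal Q_0$ and $L(Q,\gamma,\zeta)\succeq O$ for some $\zeta$. This is a spectrahedral shadow of nonnegative polynomials. Take $U$ from Lemma 1, and then $\tau$, $\varepsilon_0$ and $C_3$ from Lemma 4.

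Since $1\in U$, the inequality $\beta(Q_{\tau,\varepsilon,\sigma})>\gamma\sigma^2$ implies (11). For $\gamma=2C_3\varepsilon$, Lemma 4 shows that this cannot happen for arbitrarily small $\sigma$. Hence, by Lemma 3, for all small $\sigma$,
$$\beta(Q_{\tau,\varepsilon,\sigma})\le2C_3\varepsilon\sigma^2\le(2C_3/c_0)\,\varepsilon\,v_\phi(Q_{\tau,\varepsilon,\sigma}).$$
Lemma 3 also gives the positivity of $v_\phi(Q_{\tau,\varepsilon,\sigma})$. ∎

*Remark 1* The gap is not caused by singular moment matrices or unattained infima. Let $\beta$ be as in Theorem 2, and suppose that $\beta(Q)\ge c\,v_\phi(Q)$, with $c>0$, holds just for those $Q\in\mathcal Q_0$ with $\Sigma\succ O$. For such $Q$ the objective in (2) is coercive. Apply the assumption to $Q_{\tau,\varepsilon,\sigma}+\eta(1+\|x\|^2)$ and let $\eta\downarrow0$. Since $\mathrm{SOS}(U)$ is closed, (11) holds with $\gamma=cc_0/2$ for all $\varepsilon$ and $\sigma$. This contradicts Lemma 4.

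## 3 Comparison of $\phi_{\rm NR}$ and $\phi_{\rm FB}$ on polyhedral cones

It is shown in [7, 16] that, on polyhedral cones, $\phi_{\rm NR}$ has an existence property that $\phi_{\rm FB}$ lacks. We now show that the two functions also differ in semidefinite exactness.

Following [5], we use the Horn form
$$H(z_1,\dots,z_5):=(z_1+\dots+z_5)^2-4(z_1z_2+z_2z_3+z_3z_4+z_4z_5+z_5z_1).$$
It is nonnegative on $\mathbb R^5_+$, and $H(z_1^k,\dots,z_5^k)$ is not a sum of squares of polynomials for any integer $k\ge1$; see [5, Example 3.4] and the references there.

**Theorem 3** *Suppose that all $n_i\le2$ and $n\ge5$. Then $v_{\rm FB}$ has no exact semidefinite bound on $\mathcal Q$.*

*Proof* As in Section 2.1, we may take $\mathcal K=\mathbb R^n_+$. For $z\in\mathbb R^4$, put $t:=z_1-z_4$ and define $w(z)=(x,y)$ by
$$x:=(z_1,z_2,z_3,z_4,\ 1+t,\ 0,\dots,0),\qquad y:=(0,0,0,0,\ 1-t,\ 0,\dots,0).$$
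With $z_-$ denoting the negative part of $z$, direct calculation gives
$$\|\Phi_{\rm FB}(w(z))\|^2=4\|z_-\|^2+\psi_0-\mu t^2+\chi(t),\tag{15}$$
where
$$\psi_0:=6-4\sqrt2,\qquad\mu:=2\sqrt2-2>0,\qquad 0\le\chi(t):=2\sqrt2\,\big(\sqrt{1+t^2}-1\big)^2\le t^4.$$

Suppose that (5) equals $v_{\rm FB}$ on $\mathcal Q$. By Lemma 1 and closedness, there is a finite-dimensional space $U\ni1$ of semialgebraic functions on $(0,\infty)^4$ such that
$$Q(w(z))+\|\Phi_{\rm FB}(w(z))\|^2-\gamma\in\mathrm{SOS}(U)\qquad\text{whenever }Q\in\mathcal Q,\ \gamma\le v_{\rm FB}(Q).\tag{16}$$
We derive a contradiction in three steps.

(I) *Embedding the Horn form.* For $d\in(0,\infty)^4$ and $\eta,\sigma>0$, let
$$h_d(z):=H(d_1z_1,\dots,d_4z_4,1),\qquad h:=h_d+\eta(1+\|z\|^2),\qquad h^\sigma(z):=\sigma^2h(z/\sigma).$$
The homogenization of $h$ is positive on $\mathbb R^5_+\setminus\{0\}$. By compactness of the unit hemisphere $z_5\ge0$, there is $N>0$ with $h+N\|z_-\|^2\ge0$ on $\mathbb R^4$. The same inequality then holds for every $h^\sigma$.

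Choose $\delta>0$ with $\delta N\le4$ and $\delta d_1d_4\le\mu$, and put $P(z):=\delta h^\sigma(z)+\mu t^2$. The quadratic part of $h_d$ is
$$(d_1z_1-d_2z_2+d_3z_3-d_4z_4)^2+4d_1d_4z_1z_4,$$
and $4z_1z_4+t^2=(z_1+z_4)^2$. So $P$ is strictly convex. By (15),
$$P(z)+\|\Phi_{\rm FB}(w(z))\|^2-\psi_0=\delta h^\sigma(z)+4\|z_-\|^2+\chi(t)\ge0\qquad(z\in\mathbb R^4).\tag{17}$$

Choose a constant $P_0$ with $P+P_0\ge0$. For $w=(x,y)$ and $z:=(x_1,\dots,x_4)$, define
$$Q_k(w):=P(z)+P_0+k\|w-w(z)\|^2,\qquad k=1,2,\dots$$
These functions belong to $\mathcal Q$, and $Q_1$ is coercive. Hence the minimizers of $Q_k+\|\Phi_{\rm FB}\|^2$ stay bounded, and their limit points satisfy $w=w(z)$. By (17), $\lim_kv_{\rm FB}(Q_k)\ge P_0+\psi_0$. Now (16) and closedness give
$$\delta h^\sigma(z)+\chi(z_1-z_4)\in\mathrm{SOS}(U)\qquad\text{for every }\sigma>0.\tag{18}$$

(II) *Removing $\chi$.* Divide the function in (18) by $\delta\sigma^2$ and replace $z$ by $\sigma z$. The result is $h(z)+\chi(\sigma t)/(\delta\sigma^2)$. It tends to $h(z)$ as $\sigma\downarrow0$, because $\delta$ does not depend on $\sigma$.

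Apply Lemma 2 in polar coordinates. We get a finite-dimensional space $U_0$ of semialgebraic functions on $(0,\infty)^4$, independent of $d$ and $\eta$, with $h\in\mathrm{SOS}(U_0)$. Letting $\eta\downarrow0$, we conclude that $h_d\in\mathrm{SOS}(U_0)$ for every $d$.

(III) *Passing to monomials.* We have $h_d(z)=h_{d'}(\sigma z_1,z_2,z_3,z_4)$ with $d'=(d_1/\sigma,d_2,d_3,d_4)$. So Lemma 2 with $\rho=z_1$ shows that all $h_d$ lie in $\mathrm{SOS}(U_1)$, where $U_1$ is spanned by finitely many semialgebraic functions of the form $z_1^\alpha u(z_2,z_3,z_4)$.

Repeat this with $z_2$, $z_3$ and $z_4$. Taking Puiseux coefficients in a later variable preserves the monomial factors already obtained. Thus $H(z_1,\dots,z_4,1)$ is a sum of squares of finite linear combinations of monomials with rational exponents.

No exponent is negative, since $H(z,1)$ stays bounded when one variable tends to zero. Clearing the denominators of the exponents and homogenizing, we find that $H(z_1^k,\dots,z_5^k)$ is a sum of squares of polynomials for some $k$. This is a contradiction. ∎

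## 4 Applications

### 4.1 Constrained formulations

The concluding section of [16] proposes adding the constraints $x,y\in\mathcal K$ to (2). One may also impose complementarity exactly. This gives the convex quadratic program with SOC complementarity constraints $\inf_{\mathcal C}Q$.

**Corollary 1** *Suppose that some $n_i\ge3$. Let $v(Q)$ be either $\inf_{\mathcal C}Q$ or the value of the constrained ERM problem with $\phi_{\rm NR}$ or $\phi_{\rm FB}$. Then $v$ has no semidefinite bound of positive ratio on $\mathcal Q_0$. In particular, the closed convex hull of $\{(w,ww^T)\mid w\in\mathcal C\}$ is not a spectrahedral shadow.*

*Proof* In each case $v_\phi(Q)\le v(Q)\le\inf_{\mathcal C}Q$, so Theorem 2 applies. If the hull were a spectrahedral shadow, minimizing the linearization of $Q$ over it as in (6) would give an exact semidefinite bound for $\inf_{\mathcal C}Q$. ∎

Thus, in a completely positive reformulation of $\inf_{\mathcal C}Q$ of the kind studied in [1], replacing the cone by a fixed semidefinite outer approximation always loses an unbounded factor.

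### 4.2 Moment relaxations and branching

By (3), the ERM problem with $\phi_{\rm NR}$ is the polynomial optimization problem
$$\min\ Q(x,y)+\|p\|^2\quad\text{s.t.}\quad(x-p,\,y-p)\in\mathcal C,$$
whose constraints do not depend on the distribution. Every fixed level of the moment hierarchy [14] therefore gives a semidefinite function.

This remains true after adding finitely many valid semidefinite representable constraints that do not depend on $Q$, such as the Kronecker and separability constraints for pairs of SOCs compared in [6]. It also remains true after splitting the feasible set into a fixed finite number of pieces and relaxing each of them. By Theorem 2, if some $n_i\ge3$, none of these procedures certifies a fixed fraction of the optimal expected residual on all two-scenario problems in standard form.

## 5 Conclusions

For affine SSOCCPs and for either complementarity function, the ERM value has a semidefinite bound of positive ratio if and only if all blocks have dimension at most two. For $\phi_{\rm NR}$, the same condition characterizes exact bounds. For $\phi_{\rm FB}$, no exact bound on the class of all affine data exists when $n\ge5$.

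These are worst-case results for programs in which the moments are affine parameters. They do not apply to algorithms that adapt the relaxation to the instance. Two questions remain. The matrices $\bar M$ in Section 2.3 are not monotone, and we do not know whether monotone data admit a bound of positive ratio on nonpolyhedral cones. Theorem 3 does not address exactness for $\phi_{\rm FB}$ on polyhedral cones when $n\le4$, or for the standard form alone.
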